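\documentclass[3p,preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\def\Rb{\mathbb R}\def\EE{\mathbb E}\def\PP{\mathbb P}
\def\Hb{\mathbb H}\def\Wb{\mathbb W}
\def\Lc{\mathcal L}\def\Nc{\mathcal N}
\def\X{\mathbf X}\def\Z{\mathbf Z}
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}
\def\bt{\mathbf t}\def\bu{\mathbf u}\def\bv{\mathbf v}\def\ba{\mathbf a}
\def\psibm{\bm\psi}\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{frontmatter}

\title{A short proof of the limit theorems for the classification estimator\\ of conditional Kendall's tau}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
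Derumigny and Fermanian estimate conditional Kendall's tau by a penalized, kernel-weighted likelihood for the concordance of pairs. We derive the consistency and the limit law of this estimator from two short lemmas, both proved in full. One is a variance bound. The other locates the maximizers of a concave function from finitely many of its values. No uniform convergence is needed, and the regularity conditions are weaker than the original ones. The limit law has to be corrected: the printed covariance matrix is identically zero, and a smoothing bias is missing. We prove the corrected statement and show that both corrections are necessary.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Kendall's tau measures the dependence between two variables by comparing the frequencies of concordant and discordant pairs. Its conditional version shows how this dependence varies with a covariate. See Gijbels et al.~\cite{GVO} and Derumigny and Fermanian~\cite{DFkernel} for its nonparametric estimation.

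\medskip

Let $(\X_i,\Z_i)$, $i=1,\dots,n$, be independent copies of a vector $(\X,\Z)\in\Rb^2\times\Rb^p$ that has a Lebesgue density, and let $f$ be the density of $\Z$. Put $W_{(i,j)}:=1$ if $(X_{j,1}-X_{i,1})(X_{j,2}-X_{i,2})>0$, and $W_{(i,j)}:=-1$ otherwise. Conditional Kendall's tau is
$$\tau(\z):=\EE[W_{(1,2)}\mid \Z_1=\Z_2=\z].$$
Derumigny and Fermanian~\cite{DF} observed that $\tau$ can be estimated by classifying the pairs whose covariates are close. Their main result, Theorem~4, is the limit law of a Lasso-type estimator built in this way, and their Theorem~3 states its consistency. All our numbering and comments refer to the arXiv version of~\cite{DF}.

\medskip

The original proof computes covariances for six patterns of overlapping pairs, calls for the same computation on the Hessian, and treats the score by a separate projection. It concludes with the argmin theorems of Geyer~\cite{Geyer} and Kato~\cite{Kato}, handling the penalty as in Knight and Fu~\cite{KF}. The closest general theory is that of unpenalized pairwise difference estimators: see Honor\'e and Powell~\cite{HoP}, and Cattaneo et al.~\cite{CJN}, who also cover nonsmooth losses and smaller bandwidths. The latter work rests on the convexity method of Pollard~\cite{Pollard} and Hjort and Pollard~\cite{HjP}, of which Brunel~\cite{Brunel} gives a recent account. That method first turns pointwise convergence into locally uniform convergence, and then compares the optimizers.

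\medskip

Our proof skips uniform convergence. One strict inequality between finitely many values of a concave function already traps all its maximizers in a given ball, so the portmanteau theorem applies directly. It remains to study the criterion at a fixed point. There, the likelihood, the score, the Hessian and the Taylor remainder are values of one linear functional. The remainder needs only a first moment. The other three are covered by one application of the variance formula of Hoeffding~\cite{Hoeffding}, used for bandwidth-dependent kernels in the spirit of Powell et al.~\cite{PSS}.

\medskip

Theorem~4 of~\cite{DF} is false as printed, so what we prove is its corrected form. Section~\ref{sec:reg} states the results and explains the corrections. The two lemmas are in \ref{app:lem}, and the theorems are deduced in \ref{app:cons} and \ref{app:AN}. These proofs do not use \ref{app:comp}, which checks that the hypotheses of~\cite{DF} imply ours.

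\section{Regression-type approach}
\label{sec:reg}

Let $\psibm:\Rb^p\to\Rb^{p'}$ and $g:\Rb\to(-1,1)$ be known Borel functions. The model, assumed throughout, is $\tau(\Z)=g(\psibm(\Z)^T\beta^*)$ a.s. Let $K$ be a compactly supported, square integrable kernel with $\int K=1$. It may be asymmetric or take negative values. Let $h=h_n\to0$ and $K_h:=h^{-p}K(\cdot/h)$. For a Borel function $b$ on $\{-1,1\}\times\Rb^p$, set
$$U_n(b):=\frac1{n(n-1)}\sum_{i\ne j}K_h(\Z_i-\Z_j)\,b(W_{(i,j)},\Z_i).$$
Given $\lambda_n\ge0$, the estimator of~\cite{DF} is
$$\hat\beta\in\arg\max_{\beta\in\Rb^{p'}}\big\{L_n(\beta)-\lambda_n|\beta|_1\big\},\qquad L_n(\beta):=U_n(\ell_\beta),\qquad \ell_\beta(w,\z):=\log\frac{1+wg(\psibm(\z)^T\beta)}2 .$$
Any measurable choice is allowed, with an arbitrary value when there is no maximizer. The function $L_n$ is concave, for instance, when $K\geq 0$ and $g$ is the logit link $\tanh(t/2)$ or the probit link $2\Phi(t)-1$.

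\medskip

Let $\kappa(\x,\y)$ be the probability that $\X$ is concordant with the point $\x\in\Rb^2$, given $\Z=\y$. Write
$$p_1(\z,\y):=\EE[\kappa(\X,\y)\mid\Z=\z],\qquad p_{-1}:=1-p_1,\qquad \phi(\z,\y,\beta):=\sum_{w=\pm1}p_w(\z,\y)\ell_\beta(w,\z).$$
First moments will be controlled by the weighted $L^1$ norm
$$N(b):=\sum_{w=\pm1}\int|b(w,\z)|\sup_{|\y-\z|<\eps}\{p_w(\z,\y)f(\y)\}\,f(\z)\,d\z .$$
For second moments, define for $\delta,\delta'\in\Rb^p$ the random variables
$$\xi_b(\delta,\delta'):=f(\Z+\delta)\big\{\kappa(\X,\Z+\delta)\,b(1,\Z+\delta')+(1-\kappa(\X,\Z+\delta))\,b(-1,\Z+\delta')\big\},\qquad \xi_b:=\xi_b(0,0).$$
We call $b$ \emph{admissible} if $N(b^2)<\infty$ and, for some integrable random variable $M$,
\begin{equation}
\EE[\xi_b(\delta,\delta')^2\mid\Z]\le M\quad\text{a.s., whenever }|\delta|<\eps\text{ and }\delta'\in\{0,\delta\}.
\label{eq:adm}
\end{equation}
Each condition below is required for some $\eps>0$, and remains true when $\eps$ decreases.

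\medskip

{\it Regularity assumption R1:} $f$ is locally bounded, and $N(\ell_\beta)<\infty$ for every $\beta$.

\medskip

{\it Regularity assumption R2:} $g$ is twice differentiable. Denoting by $s$ and $\ddot\ell$ the gradient and the Hessian of $\beta\mapsto\ell_\beta$ at $\beta^*$, the components of $s$ are admissible, and
$$r_\bu:=\ell_{\beta^*+\bu}-\ell_{\beta^*}-\bu^Ts-\tfrac12\bu^T\ddot\ell\,\bu\qquad\text{satisfies}\qquad N(r_\bu)=o(|\bu|^2)\ \text{ as }\bu\to0 .$$

\begin{thm}
\label{thm:cons}
Assume R1, that $L_n$ is concave with probability tending to one, that $n^2h^p\to\infty$ and that $\lambda_n\to\lambda_\infty<\infty$. Let $L_\infty(\beta):=\int\phi(\z,\z,\beta)f^2(\z)\,d\z$. If $L_\infty-\lambda_\infty|\cdot|_1$ has a unique maximizer $\beta^{**}$, then $\hat\beta\to\beta^{**}$ in probability.
\end{thm}

Since $w^2=1$, the score can be written as
$$s(w,\z)=(w-\tau(\z))\,\ba(\z),\qquad \ba(\z):=\frac{g'(\psibm(\z)^T\beta^*)}{1-\tau(\z)^2}\,\psibm(\z).$$
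The limit law involves the rescaled bias $\gamma_n:=n^{1/2}\EE[U_n(s)]$ and the matrices
\begin{align}
\Hb&:=\int\partial^2_{\beta,\beta^T}\phi(\z,\z,\beta^*)f^2(\z)\,d\z=-\int(1-\tau(\z)^2)\,\ba(\z)\ba(\z)^Tf^2(\z)\,d\z,\nonumber\\
\Sigma&:=16\int\Var\big(\kappa(\X,\z)\mid\Z=\z\big)\,\ba(\z)\ba(\z)^Tf^3(\z)\,d\z .
\label{eq:Sigma}
\end{align}

\begin{thm}
\label{thm:AN}
Assume R1, R2, that $L_n$ is concave with probability tending to one, that $nh^p\to\infty$ and that $n^{1/2}\lambda_n\to\mu<\infty$.
\begin{itemize}
\item[(i)] Suppose $\gamma_n\to\gamma\in\Rb^{p'}$. Let $\Wb\sim\Nc(\gamma,\Sigma)$ and
$$\Lc_\infty(\bu):=\Wb^T\bu+\tfrac12\bu^T\Hb\bu-\mu J(\bu),\qquad J(\bu):=\sum_{k;\beta_k^*=0}|u_k|+\sum_{k;\beta_k^*\ne0}\sign(\beta_k^*)u_k .$$
If $\Lc_\infty$ has a.s.\ a unique maximizer $\bu^*$, as is the case when $\Hb$ is nonsingular, then $n^{1/2}(\hat\beta-\beta^*)$ converges in law to $\bu^*$.
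\item[(ii)] Suppose $|\gamma_n|\to\infty$. Then, for every $R>0$, with probability tending to one, the penalized criterion has no maximizer within distance $Rn^{-1/2}$ of $\beta^*$.
\end{itemize}
\end{thm}

Along subsequences, $\gamma_n$ either converges or tends to infinity, so no bandwidth allowed in~\cite{DF} is left out. The uniqueness of $\beta^{**}$ and $\bu^*$ is implicit there, as these points are defined as optimizers. The next result shows that we have added no regularity condition.

\begin{prop}
\label{prop:comp}
The hypotheses of \cite[Theorem~3]{DF} imply R1. Together with \cite[(C.4)]{DF}, which is one of the hypotheses of \cite[Theorem~4]{DF}, they imply R2.
\end{prop}

\begin{rem}
\label{rem:bias}
Smoothness in the covariate serves only to bound $\gamma_n$. Set $\rho_\z(\y):=f(\y)\partial_\beta\phi(\z,\y,\beta^*)$. Then $\rho_\Z(\Z)=0$ and
$$\gamma_n=n^{1/2}\,\EE\int K(\bt)\rho_\Z(\Z-h\bt)\,d\bt .$$
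Let $K$ be of order $m$, and let $\rho_\z$ be $m$ times differentiable with $\EE\sup_{|\y-\Z|<\eps}\|\rho_\Z^{(m)}(\y)\|<\infty$. Taylor's formula gives $\gamma_n=O(n^{1/2}h^m)$, so $\Wb$ is centered when $nh^{2m}\to0$. For even $K$, exchanging the two covariates allows us to replace $\rho_\z(\y)$ by $f(\y)\{\partial_\beta\phi(\z,\y,\beta^*)+\partial_\beta\phi(\y,\z,\beta^*)\}/2$, and the condition becomes \cite[(C.2)]{DF}. For other kernels, the latter has to be read as a bound on each of its two terms.
\end{rem}

Theorem~\ref{thm:AN} departs from \cite[Theorem~4]{DF} in three places. First, the ``$\arg\min$'' there is a misprint for $\arg\max$. Second, the covariance printed there is $\int\partial_\beta\phi(\z,\z,\beta^*)\partial_\beta\phi(\z,\z,\beta^*)^Tf^3(\z)\,d\z$, which vanishes because $\partial_\beta\phi(\z,\z,\beta^*)=0$. It comes from projecting on $\Z_i$ instead of $(\X_i,\Z_i)$. The conditional variance in~(\ref{eq:Sigma}) is the one that appears for the pointwise kernel estimator in \cite[Proposition~9]{DFkernel}. Third, $\gamma_n$ is omitted there. The following example shows that the last two changes are necessary.

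\begin{example}[Logit]
Let $p=p'=1$, $\psibm\equiv1$, $g(t)=\tanh(t/2)$, $\lambda_n=0$, and let $K$ be the uniform density on $[-1,1]$. Take $\X=(Z+\eta_1,Z+\eta_2)$, with $Z,\eta_1,\eta_2$ independent and standard normal. Then $\beta^*=0$ and $\ba\equiv1/2$. The regularity conditions of~\cite{DF} hold, since the functions they involve are smooth and bounded in the covariates, with bounded derivatives. Here
$$2\kappa(\X,Z)-1=(2\Phi(\eta_1)-1)(2\Phi(\eta_2)-1),\qquad 2p_1(z,z+\delta)-1=\big(2\Phi(\delta/\sqrt2)-1\big)^2\sim\delta^2/\pi\quad(\delta\to0).$$
Hence $\Hb=-\frac14\int f^2$, $\Sigma=\frac19\int f^3$ and $\gamma_n\sim n^{1/2}h^2(6\pi)^{-1}\int f^2$. For $h=cn^{-1/4}$, the limit law of $n^{1/2}\hat\beta$ is
$$\Nc\Big(\frac{2c^2}{3\pi},\frac{32}{9\sqrt3}\Big),$$
whereas the printed covariance would give the constant $0$. For the rule-of-thumb order $h\asymp n^{-1/5}$, case (ii) applies.
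\end{example}

\section{Conclusion}

Both limit theorems follow from the behavior of the criterion at finitely many parameter values. Consistency needs only a first moment of the log-likelihood. The limit law needs, in addition, second moments of the score and a first moment of the Taylor remainder. The argument uses no continuity in the covariate, no second moment of the Hessian and no preliminary rate of convergence. For inference, one should use the matrix~(\ref{eq:Sigma}), and either undersmooth or correct for $\gamma_n$.

\appendix

\section{Two basic lemmas}
\label{app:lem}

The first statement is the finite-valued case of Geyer's theorem~\cite{Geyer}; see also Kato~\cite{Kato}, and Ferger~\cite{Ferger} for the continuity of minimizers under pointwise convergence on the line. Enclosing an optimizer by a sphere is classical \cite[Lemma~2]{HjP}. The point of the proof below is that finitely many evaluations suffice to do so.

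\begin{lem}
\label{lem:argmax}
Let $F_n:\Rb^d\to\Rb$ be random functions, concave with probability tending to one. Suppose that their finite-dimensional laws converge to those of a random concave function $G:\Rb^d\to\Rb$ which has a.s.\ a unique maximizer $\bv$. Then $F_n$ has a maximizer with probability tending to one, and any measurable choice $\bv_n$ of it converges in law to $\bv$.
\end{lem}

\begin{proof}
Fix an open set $O\subset\Rb^d$. Say that a function $F$ \emph{passes} a pair $(A,B)$ of nonempty finite subsets of $\mathbb Q^d$ if $\min_AF>\max_BF$. Call the pair a \emph{test} if every concave function that passes it attains its maximum, and does so only in $O$.

We claim that a realization of $G$ with $\bv\in O$ passes some test. Recall that finite concave functions are continuous. Let $\Gamma\subset O$ be a closed ball centered at $\bv$. By compactness, there is $c<G(\bv)$ such that $G((\bv+\y)/2)<c$ for all $\y\in\partial\Gamma$. Choose an open box $Q\ni\bv$ with rational vertices, so small that $G>c$ on its set of vertices $A$. For $\y\in\partial\Gamma$, the open set $\{G<c\}\cap\frac12(Q+\y)$ contains $(\bv+\y)/2$, and hence a rational point. This point stays in $\frac12(Q+\y')$ for $\y'$ near $\y$. By compactness again, a finite set $B\subset\{G<c\}\cap\mathbb Q^d$ meets $\frac12(Q+\y)$ for every $\y\in\partial\Gamma$. Clearly $G$ passes $(A,B)$.

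If a concave $F$ passes $(A,B)$, the closed convex set $\{F\ge\min_AF\}$ contains $Q$ and misses $B$. It contains no $\y\in\partial\Gamma$, since it would then contain $\frac12(Q+\y)$. As it contains $\bv$, it is a nonempty compact subset of $\Gamma$. So $(A,B)$ is a test, and the claim is proved.

There are countably many tests, and passing one of the first $k$ is an open condition on finitely many values. By the portmanteau theorem,
$$\liminf_n\PP(\bv_n\text{ maximizes }F_n\text{ and lies in }O)\ge\PP(G\text{ passes one of the first }k\text{ tests}).$$
By the claim, the right side increases to $\PP(\bv\in O)$ with $k$. Since $O$ is any open set, including $\Rb^d$, both assertions follow.
\end{proof}

We turn to $U_n$. As soon as $K_h$ is supported in the open ball of radius $\eps$, the definitions give
\begin{equation}
\EE|U_n(b)|\le\|K\|_1N(b),\qquad \EE|\xi_b|\le N(b).
\label{eq:L1}
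\end{equation}
Let $\xi_{b,i}$ be the copy of $\xi_b$ computed from $(\X_i,\Z_i)$.

\begin{lem}
\label{lem:U}
\begin{itemize}
\item[(i)] If $b$ is admissible, then $\EE U_n(b)\to\EE\xi_b$ and
$$\Var\Big(U_n(b)-\frac2n\sum_{i=1}^n\xi_{b,i}\Big)=o\Big(\frac1n\Big)+O\Big(\frac1{n^2h^p}\Big).$$
\item[(ii)] If $f$ is locally bounded, $N(b)<\infty$ and $n^2h^p\to\infty$, then $U_n(b)$ converges in $L^1$ to
$$\EE\xi_b=\sum_{w=\pm1}\int b(w,\z)p_w(\z,\z)f^2(\z)\,d\z.$$
\end{itemize}
\end{lem}

\begin{proof}
(i) For any real Borel function $F$, $F(\X,\Z+\delta)\to F(\X,\Z)$ in probability as $\delta\to0$. Indeed, by Lusin's theorem, $F$ agrees with a continuous function outside a set of small probability for the law of $(\X,\Z)$. That set remains small for the shifted law, because translating the joint density is continuous in $L^1$.

For $\delta'=0$ or $\delta'=\delta$, write $\xi_b(\delta,\delta')=\alpha_\delta+\theta_\delta\,\kappa(\X,\Z+\delta)$, where $\alpha_\delta:=f(\Z+\delta)b(-1,\Z+\delta')$ and $\theta_\delta:=f(\Z+\delta)b(1,\Z+\delta')-\alpha_\delta$. Then $\EE[(\xi_b(\delta,\delta')-\xi_b)^2\mid\Z]$ is at most
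$$3(\alpha_\delta-\alpha_0)^2+3(\theta_\delta-\theta_0)^2+3\theta_0^2\,\EE\big[(\kappa(\X,\Z+\delta)-\kappa(\X,\Z))^2\mid\Z\big],$$
which tends to zero in probability, by the previous paragraph and since $0\le\kappa\le1$. It is also at most $4M$. By dominated convergence, $\xi_b(\delta,\delta')\to\xi_b$ in $L^2$.

Put $k_{ij}:=K_h(\Z_i-\Z_j)b(W_{(i,j)},\Z_i)$ and identify $(\X,\Z)$ with $(\X_1,\Z_1)$. A change of variables, Minkowski's inequality and the compact support of $K$ give
$$\EE[k_{12}+k_{21}\mid\X_1,\Z_1]=\int K(\bt)\{\xi_b(-h\bt,0)+\xi_b(h\bt,h\bt)\}\,d\bt\longrightarrow2\xi_{b,1}\quad\text{in }L^2 .$$
In particular $\EE U_n(b)\to\EE\xi_b$. The variable in the statement is the average over $i<j$ of $d_{ij}:=(k_{ij}+k_{ji})/2-\xi_{b,i}-\xi_{b,j}$. Terms with disjoint indices are independent. Terms that share exactly one index have covariance $\zeta_n:=\Var\EE[d_{12}\mid\X_1,\Z_1]$, which tends to zero by the last display. So the variance is at most
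$$\frac{4\zeta_n}{n}+\frac{2\,\EE d_{12}^2}{n(n-1)},$$
and $\EE d_{12}^2=O(h^{-p})$, because $\EE k_{12}^2\le h^{-p}\|K\|_2^2N(b^2)$ and $\EE\xi_b^2\le\EE M$.

(ii) A bounded function with bounded support is admissible, so for it the claim follows from (i). Such functions are dense for the norm $N$, by truncation, and (\ref{eq:L1}) extends the claim to $b$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cons}}
\label{app:cons}

By Lemma~\ref{lem:U}(ii), $L_n(\beta)\to L_\infty(\beta)$ in probability for each $\beta$. Thus $L_\infty$ is finite and concave. Apply Lemma~\ref{lem:argmax} to $F_n=L_n-\lambda_n|\cdot|_1$ and to the deterministic function $G=L_\infty-\lambda_\infty|\cdot|_1$. \qed

\section{Proof of Theorem~\ref{thm:AN}}
\label{app:AN}

In the variable $\bu=n^{1/2}(\beta-\beta^*)$, the estimator maximizes
$$\Lc_n(\bu):=n\{L_n(\beta^*+n^{-1/2}\bu)-L_n(\beta^*)\}-n\lambda_n\{|\beta^*+n^{-1/2}\bu|_1-|\beta^*|_1\}.$$
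Set $S_n:=n^{1/2}U_n(s)$. For fixed $\bu$ and large $n$, we have exactly
$$\Lc_n(\bu)=S_n^T\bu+\tfrac12U_n(\bu^T\ddot\ell\,\bu)+nU_n(r_{\bu/\sqrt n})-n^{1/2}\lambda_nJ(\bu).$$
The third term tends to zero in $L^1$, by (\ref{eq:L1}) and R2. For the second, the identity
$$\bu^T\ddot\ell\,\bu=\ell_{\beta^*+\bu}+\ell_{\beta^*-\bu}-2\ell_{\beta^*}-r_\bu-r_{-\bu}$$
shows that $N(\bu^T\ddot\ell\,\bu)<\infty$ for small $\bu$, and so for all $\bu$ by homogeneity. Lemma~\ref{lem:U}(ii) then yields
\begin{equation}
\Lc_n(\bu)=S_n^T\bu+\tfrac12\bu^T\Hb\bu-\mu J(\bu)+o_P(1)\qquad\text{for each }\bu .
\label{eq:exp}
\end{equation}
The vector $\xi_s=2f(\Z)\{\kappa(\X,\Z)-p_1(\Z,\Z)\}\ba(\Z)$ is square integrable by~(\ref{eq:adm}). It is centered, with covariance $\Sigma/4$. Since $nh^p\to\infty$, Lemma~\ref{lem:U}(i) and the central limit theorem give
\begin{equation}
S_n-\gamma_n=\frac2{\sqrt n}\sum_{i=1}^n\xi_{s,i}+o_P(1)\leadsto\Nc(0,\Sigma).
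\label{eq:clt}
\end{equation}
If $\gamma_n\to\gamma$, then (\ref{eq:exp}) and (\ref{eq:clt}) show that the finite-dimensional laws of $\Lc_n$ converge to those of the concave function $\Lc_\infty$. Lemma~\ref{lem:argmax} proves (i).

If $|\gamma_n|\to\infty$, then $|S_n|_1\to\infty$ in probability. When $L_n$ is concave, it lies below its tangent plane at $\beta^*$, so $\Lc_n\le R|S_n|_1+O(1)$ on $[-R,R]^{p'}$. By~(\ref{eq:exp}), the largest value of $\Lc_n$ at a vertex of $[-R-1,R+1]^{p'}$ is $(R+1)|S_n|_1+O_P(1)$. This proves (ii). \qed

\section{Proof of Proposition~\ref{prop:comp}}
\label{app:comp}

We recall the hypotheses of~\cite{DF} that will be used. The density $f$ is continuous, and $L_n$ is a.s.\ concave. Given $\Z_1=\z$ and $\Z_2=\Z_3=\y$, let $A_\beta(\z,\y)$, $C_\beta(\z,\y)$ and $E_\beta(\z,\y)$ be the respective conditional expectations of
$$\ell_\beta(W_{(1,2)},\z)\ell_\beta(W_{(1,3)},\z),\qquad \ell_\beta(W_{(1,2)},\y)\ell_\beta(W_{(1,3)},\y),\qquad \ell_\beta(W_{(1,2)},\z)^2 .$$
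Let a subscript $\eps$ denote the supremum of the absolute value over $|\y-\z|<\eps$. For every $\beta$ and small $\eps$, conditions \cite[(B.2), (B.3)]{DF} include
\begin{equation}
\int\{(A_\beta)_\eps+(C_\beta)_\eps\}f_\eps^2f\,d\z<\infty,\qquad \int\{\phi(\z,\cdot,\beta)_\eps+(E_\beta)_\eps\}f_\eps f\,d\z<\infty .
\label{eq:old}
\end{equation}
Finally, \cite[(C.4)]{DF} bounds the $N$-norm of a majorant of each third derivative of $\ell_\beta$ in $\beta$, uniformly near $\beta^*$.

\medskip

As $\ell_\beta<0$, we have $p_w(\z,\y)|\ell_\beta(w,\z)|\le|\phi(\z,\y,\beta)|$, and (\ref{eq:old}) gives R1. Taylor's formula with integral remainder, Fubini's theorem and \cite[(C.4)]{DF} give $N(r_\bu)=O(|\bu|^3)$.

It remains to show that the score is admissible. Each $\ell_\beta$ is admissible by~(\ref{eq:old}): indeed $p_w\ell_\beta^2\le E_\beta$, and the left side of~(\ref{eq:adm}) equals $f(\Z+\delta)^2$ times $A_\beta(\Z,\Z+\delta)$ or $C_\beta(\Z,\Z+\delta)$. We now bound the gradient by values of the function, a familiar device (see the proof of \cite[Theorem~3]{Brunel}). Suppose that, for each $\bu$ and $w$,
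\begin{equation}
c(w,\Z)\le0\quad\text{a.s.},\qquad\text{where }c:=\ell_{\beta^*+\bu}-\ell_{\beta^*}-\bu^Ts .
\label{eq:tan}
\end{equation}
Taking $\bu=\pm e_k$, with $e_k$ the $k$-th basis vector, yields $|s_k|\le-\ell_{\beta^*+e_k}-\ell_{\beta^*-e_k}$ for almost every $\z$ with $f(\z)>0$. The right side is admissible, and therefore so is $s_k$.

\medskip

Inequality~(\ref{eq:tan}) is immediate when $\ell_\beta$ is concave in $\beta$, as under the criterion \cite[(5)]{DF}, which covers the logit and probit links. In general, the concavity of $L_n$ gives $U_n(c)\le0$ a.s., and we argue by contradiction. If (\ref{eq:tan}) fails, then $c(w,\cdot)$ is positive and bounded on a bounded set $D\subset\{f>0\}$ of positive measure. The support $\mathcal X_\z$ of the law of $\X$ given $\Z=\z$ has positive area. By Fubini's theorem, after shrinking $D$ to a subset of positive measure, some line of slope $w$ meets every $\mathcal X_\z$, $\z\in D$, in a set of positive length.

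Given $\Z_i=\z_i\in D$, $i=1,\dots,n$, choose distinct points $\x_i\in\mathcal X_{\z_i}$ on this line. With positive conditional probability, the $\X_i$ are so close to the $\x_i$ that all the $W_{(i,j)}$ equal $w$. Hence $\sum_{i\ne j}K_h(\z_i-\z_j)c(w,\z_i)\le0$ almost everywhere on $D^n$. Integration gives $\int_Dc(w,\z)(K_h*\mathbf 1_D)(\z)\,d\z\le0$. As $n\to\infty$, $K_h*\mathbf 1_D\to\mathbf 1_D$ in $L^1$, so $\int_Dc(w,\z)\,d\z\le0$, a contradiction. \qed

\end{document}
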